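# Can a Sign Check Show That Diffusion Models Miss Hidden Inter-Feature Rules?

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models (DMs) can reproduce the features of an image while missing the rule that ties them together. Han et al. (2025) formalize this on multi-patch data with a norm constraint. They bound the rule-conforming error of polynomial score networks from below, and their main theorem states that a trained linear neuron finds its feature yet leaves constant bias and variance. We give short proofs of both results. For the main theorem, the sign of one scalar at the limit of gradient descent forces the neuron to be exactly parallel to its feature. A linear equation then gives the bias and variance. The proof needs no concentration inequality, no comparison of growth rates and no quadratic system. It covers every nondegenerate DDPM noise level, and every dimension, initialization scale and step size at which training converges. We also show that the conventions under which we read the original statement are necessary.

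## 1. Introduction

Although DMs (Ho et al., 2020) produce convincing images, they often get the relations between objects wrong. A shadow may fall on the correct side of a pole and still have the wrong length. Han et al. (2025) document this gap between coarse and fine rules, and study it in a model where the norms of two patches must add up to one.

Their Theorem 4.4 bounds the error in this rule from below by a conditional variance. Their Theorem 4.5, which supplies the constant error and which we call the main theorem, treats one linear neuron per patch. Its proof bounds the random initialization, compares the growth of the weights in two directions, and solves two coupled stationarity equations by radicals. Positivity of the resulting bias is left to the reader. We know of no other proof.

We instead examine only the limit of training. Each gradient step multiplies the feature coordinate by a scalar. This coordinate almost surely never vanishes, so the limiting multiplier cannot exceed one. That inequality alone rules out all stationary points except two, which are opposite multiples of the feature. Our **contributions** are as follows.

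*For linear networks*, we prove the main theorem in three short steps, with explicit constants whose positivity is immediate (Theorem 3.4).

*For polynomial networks*, we obtain the conditional variance bound at arbitrary weights, without computing a gradient (Theorem 3.3).

*On the hypotheses*, we make three conventions explicit. The stationary point is one that training reaches, the data obey the norm rule, and the noise coefficient is at most one. Section 4 shows that the main theorem is false if any one of them is dropped.

Appendix A contains the complete proofs of both theorems and depends on neither Section 4 nor Appendix B.

## 2. Related Work

**Rule Learning in DMs.** The data model, the error measure and the two theorems are due to Han et al. (2025). So is the use of the law of total variance in Theorem 3.3. Their network follows Han et al. (2024). Later work studies when rules are acquired during training (Wang et al., 2026) and how feature learning leads to memorization (Wu & Cao, 2026), in different models.

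**Linear Autoencoders and Denoisers.** It is classical that linear neurons and autoencoders align with principal directions (Oja, 1982; Baldi & Hornik, 1989). Wang & Pehlevan (2025) solve the gradient flow of linear diffusion denoisers mode by mode. The alignment below is an instance of this phenomenon, which we prove directly for the loss at hand.

**Saddle Avoidance.** General results show that gradient descent avoids strict saddles for small step sizes (Lee et al., 2016; Panageas & Piliouras, 2016) and for almost every step size (Musat & Boumal, 2025). They rest on stable manifold theorems, which we do not use. Our multiplier argument adapts the quadratic example in Section 3 of Lee et al. (2016). Using analyticity to control null sets at large step sizes also has precedent (Crăciun & Ghoshdastidar, 2024). Here we need only the fact that a nonzero polynomial vanishes on a null set.

## 3. DMs' Failure from the Limit of Training

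We recall the setting of Han et al. (2025). The diffusion time is fixed and omitted from the notation.

**Definition 3.1** (Data with a norm rule). Let $u_1,u_2\in\mathbb R^d$ be orthonormal. Let $\zeta\in[0,1]$ be random, with $0<\mathbb E\zeta<1$, and put $\zeta_1=\zeta$ and $\zeta_2=1-\zeta$. The first two patches of an image are $\zeta_1u_1$ and $\zeta_2u_2$. Any further patches are independent of these.

The condition $\zeta\in[0,1]$ is exactly the rule that the two norms sum to one. For noise coefficients $\alpha,\beta>0$, the noised patches are
$$x^{(p)}=\alpha\zeta_pu_p+\beta\epsilon^{(p)},\qquad p=1,2,$$
where the $\epsilon^{(p)}\sim\mathcal N(0,I_d)$ are independent of each other and of $\zeta$. A DDPM schedule has $\alpha^2+\beta^2=1$, and hence $\beta<1$.

For a polynomial activation $\sigma$, the score network and its loss are
$$s^{(p)}(x)=-\frac{x^{(p)}}{\beta^2}+\sum_{r=1}^m\sigma\big(\langle w_r^{(p)},x^{(p)}\rangle\big)\,w_r^{(p)},\qquad L=\sum_p\mathbb E\big\|s^{(p)}(x)-\epsilon^{(p)}\big\|^2.\tag{1}$$
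Training is gradient descent on $L$ with step size $\eta>0$. Each patch has its own weights, so the patches train separately and only the first two matter.

The true score on patch $p$ is $-x^{(p)}/\beta^2+(\alpha/\beta^2)\,\mathbb E[\zeta_p\mid x]\,u_p$. The two coefficients of $u_p$ in this expression sum to $\alpha/\beta^2$, which motivates the following definition.

**Definition 3.2** (Rule-conforming error). Let $\psi=\psi^{(1)}+\psi^{(2)}$, where
$$\psi^{(p)}=\big\langle s^{(p)}(x)+x^{(p)}/\beta^2,\;u_p\big\rangle=\sum_{r=1}^m\sigma\big(\langle w_r^{(p)},x^{(p)}\rangle\big)\langle w_r^{(p)},u_p\rangle .$$
Set $\mathcal E=\mathbb E(\psi-\alpha/\beta^2)^2$. Then $\mathcal E=\mathcal E_{\rm bias}^2+\mathcal E_{\rm variance}$, where $\mathcal E_{\rm bias}=|\mathbb E\psi-\alpha/\beta^2|$ and $\mathcal E_{\rm variance}=\operatorname{Var}\psi$.

Fix the initial weights. Let $\epsilon_-^{(p)}$ be the projection of $\epsilon^{(p)}$ onto the span of the initial weights of patch $p$, and put $\xi_p=\langle u_p,\epsilon^{(p)}-\epsilon_-^{(p)}\rangle$.

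**Theorem 3.3** (cf. Han et al., 2025, Theorem 4.4). *For any weights, and in particular at any stationary point,*
$$\widetilde\sigma^{(p)}(\xi_p):=\mathbb E\big[\psi^{(p)}\mid\zeta,\epsilon_-^{(p)},\xi_p\big]$$
*is a polynomial in $\xi_p$ whose coefficients depend on the weights, $\zeta$ and $\epsilon_-^{(p)}$. Moreover,*
$$\mathcal E\ \ge\ \sum_{p=1}^2\mathbb E\Big[\operatorname{Var}\big(\widetilde\sigma^{(p)}(\xi_p)\mid\zeta,\epsilon_-^{(p)}\big)\Big].$$
*At every iterate and limit of gradient descent, each $w_r^{(p)}$ is a multiple $c_r^{(p)}u_p$ plus a combination of the initial weights of its patch, and one can take*
$$\widetilde\sigma^{(p)}(y)=\sum_{r=1}^m\langle w_r^{(p)},u_p\rangle\;\sigma\Big(\big\langle w_r^{(p)},\alpha\zeta_pu_p+\beta\epsilon_-^{(p)}\big\rangle+\beta c_r^{(p)}y\Big).\tag{2}$$

Formula (2) is the polynomial used in the original proof. As there, the bound is positive when this polynomial is nonconstant and $\xi_p$ is nondegenerate.

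For a single linear neuron, the error can be computed exactly. Put
$$a_p=\alpha^2\,\mathbb E[\zeta_p^2]\in(0,\alpha^2],\qquad S_p=\frac1{\beta^2}+\frac{\beta}{a_p+\beta^2}.$$

**Theorem 3.4** (Main theorem; cf. Han et al., 2025, Theorem 4.5). *Let $\sigma(y)=y$, $m=1$, $\alpha>0$ and $0<\beta<1$. Run gradient descent with any $\eta>0$ from $w^{(p),0}\sim\mathcal N(0,\sigma_0^2I_d)$, with any $\sigma_0>0$. Almost surely, if training converges to a stationary point $(w^{(1)*},w^{(2)*})$, then the following hold.*

- *The weights are $w^{(p)*}=\pm\sqrt{S_p}\,u_p$. In particular, $\beta^{-2}\le\langle w^{(p)*},u_p\rangle^2\le\beta^{-2}+\beta^{-1}$.*
- *The errors are $\mathcal E_{\rm bias}=C_0$ and $\mathcal E_{\rm variance}=C_1$, where*
$$C_0=\alpha\beta\left(\frac{\mathbb E\zeta}{a_1+\beta^2}+\frac{1-\mathbb E\zeta}{a_2+\beta^2}\right)\ \ge\ \frac{\alpha\beta}{\alpha^2+\beta^2},$$
$$C_1=\alpha^2(S_1-S_2)^2\operatorname{Var}\zeta+\beta^2(S_1^2+S_2^2)\ \ge\ \frac2{\beta^2}.$$

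The constants depend only on $\mathbb E\zeta$, $\mathbb E[\zeta^2]$, $\alpha$ and $\beta$. When $\alpha,\beta=\Theta(1)$, the quantities $|\langle w^{(p)*},u_p\rangle|$, $C_0$ and $C_1$ are all $\Theta(1)$, which gives the original conclusion. The original assumptions of large $d$ and $\sigma_0=O(d^{-1/2})$ are not needed.

The formulas also explain the failure. The neuron on patch $p$ multiplies the noisy feature coordinate by the gain $S_p$. A gain of $\beta^{-2}$ on both patches would be unbiased, and both gains exceed it. The same gains pass the input noise into $\psi$.

Our values differ from the radicals in the appendix of Han et al. (2025, arXiv version). The last two terms of the gradient displayed there have coefficient $2$, whereas differentiating the displayed loss gives $4$.

## 4. Discussions on the Scope of the Main Theorem

**Stationary Points.** The original theorem describes the training procedure and then refers to any stationary point. This must mean one that training reaches, because $w=0$ is stationary and violates the conclusion. Our proof also applies to every stationary point with $\langle w^{(p)},u_p\rangle\ne0$ for both $p$, whether reached or not. At all other stationary points the conclusion is plainly false.

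**Range of $\zeta$.** The original definition allows a bounded positive $\zeta$ and then asserts the norm rule, which forces $\zeta\le1$. Our proof gives the same weights, the same variance and the bias $|C_0|$ for every bounded nonconstant $\zeta$. Without the rule, however, the bias can vanish. If $\alpha=\beta$ and $\zeta$ is uniform on $[2-\sqrt3,2+\sqrt3]$, then $C_0=\frac26-\frac13=0$.

**Convergence and Noise Level.** The original theorem neither specifies a step size nor asserts convergence. It also asks only that $\beta=\Theta(1)$, which allows schedules other than DDPM. The next result shows that small steps give convergence, and settles the remaining noise levels.

**Proposition 4.1.** *Let $\sigma(y)=y$ and $m=1$.*

1. *For all $\alpha,\beta,B>0$ there is $\eta_0>0$, independent of $d$, such that training converges whenever $\eta\le\eta_0$ and $\|w^{(p),0}\|\le B$ for both $p$.*
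2. *For such runs, Theorem 3.4 also holds at $\beta=1$.*
3. *For every $\beta>1$ the conclusion fails. If $\sigma_0^2=c/d$ for a fixed $c>0$, and $\eta$ is a sufficiently small constant, then with probability tending to one as $d\to\infty$ the limit has $\langle w^{(p)*},u_p\rangle=0$ for both $p$, and $\mathcal E_{\rm variance}=0$.*

Under the original scaling $\sigma_0=O(d^{-1/2})$, the condition on $\|w^{(p),0}\|$ holds for a constant $B$ with probability tending to one.

**Limitations.** Like the original results, ours concern the loss (1) and networks that process each patch separately. They say nothing about architectures that share information across patches.

## 5. Conclusion

The constant rule-conforming error found by Han et al. (2025) follows from one sign condition at the limit of gradient descent. The condition forces exact alignment with the features, after which the bias and variance are those of a linear function of the data and noise. Exact constants for nonlinear activations remain outside the reach of this argument.

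## References

Baldi, P. and Hornik, K. Neural networks and principal component analysis: Learning from examples without local minima. *Neural Networks*, 1989.

Crăciun, A. and Ghoshdastidar, D. On the convergence of gradient descent for large learning rates. arXiv:2402.13108, 2024.

Han, A., Huang, W., Cao, Y., and Zou, D. On the feature learning in diffusion models. arXiv:2412.01021, 2024.

Han, Y., Han, A., Huang, W., Lu, C., and Zou, D. Can diffusion models learn hidden inter-feature rules behind images? *ICML*, PMLR 267:21704–21732, 2025. arXiv:2502.04725.

Ho, J., Jain, A., and Abbeel, P. Denoising diffusion probabilistic models. *NeurIPS*, 2020.

Lee, J. D., Simchowitz, M., Jordan, M. I., and Recht, B. Gradient descent only converges to minimizers. *COLT*, 2016. arXiv:1602.04915.

Musat, A.-A. and Boumal, N. Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804, 2025.

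Oja, E. A simplified neuron model as a principal component analyzer. *Journal of Mathematical Biology*, 1982.

Panageas, I. and Piliouras, G. Gradient descent only converges to minimizers: Non-isolated critical points and invariant regions. arXiv:1605.00405, 2016.

Wang, B. and Pehlevan, C. An analytical theory of spectral bias in the learning dynamics of diffusion models. arXiv:2503.03206, 2025.

Wang, B., Finn, E. L. B., and Liu, B. The two clocks and the innovation window: When and how generative models learn rules. arXiv:2605.10019, 2026.

Wu, L. and Cao, Y. Understanding generalization and memorization in diffusion models through feature learning. arXiv:2612.49947, 2026.

## A. Proofs

We drop the index $p$ when working on a single patch.

**Proof of Theorem 3.3.** Let $V$ be the span of $u$ and the initial weights. The projection of $\epsilon$ onto $V$ is a linear function of $(\epsilon_-,\xi)$. Its projection $\epsilon'$ onto $V^\perp$ is independent of $(\zeta,\epsilon_-,\xi)$. Thus $\psi^{(p)}$ is a polynomial in $(\zeta,\epsilon_-,\xi,\epsilon')$, and averaging over $\epsilon'$ leaves a polynomial $\widetilde\sigma^{(p)}$.

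Given $(\zeta,\epsilon_-^{(1)},\epsilon_-^{(2)})$, the two patches are independent. Applying the law of total variance twice gives
$$\mathcal E\ \ge\ \operatorname{Var}\psi\ \ge\ \sum_p\mathbb E\operatorname{Var}\big(\psi^{(p)}\mid\zeta,\epsilon_-^{(p)}\big)\ \ge\ \sum_p\mathbb E\operatorname{Var}\big(\widetilde\sigma^{(p)}(\xi_p)\mid\zeta,\epsilon_-^{(p)}\big).$$

For (2), consider the reflection that fixes $V$ and negates $V^\perp$. It preserves the joint law of $(x,\epsilon)$, so applying it to all weights of the patch preserves the loss. If these weights lie in $V$, their gradients are therefore fixed by the reflection and also lie in $V$. Hence all iterates and limits lie in $V$. For such weights, $\langle w_r,\epsilon-\epsilon_-\rangle=c_r\xi$, and substituting into $\psi^{(p)}$ gives (2). ∎

**Proof of Theorem 3.4.** Write $\gamma=\langle w,u\rangle$ and $\rho=\|w\|^2$. We have
$$\mathbb E\langle w,x\rangle^2=a\gamma^2+\beta^2\rho,\qquad \mathbb E\big[\langle w,x\rangle\langle w,\epsilon\rangle\big]=\beta\rho.$$
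Up to an additive constant, the patch loss $\mathbb E\|\langle w,x\rangle w-x/\beta^2-\epsilon\|^2$ is therefore
$$\ell(w)=(a\gamma^2+\beta^2\rho)(\rho-2/\beta^2)-2\beta\rho.$$
Differentiating with respect to $\rho$ and $\gamma^2$ gives
$$\tfrac12\nabla\ell=g\,w+h\,\gamma u,\qquad g=a\gamma^2+2\beta^2\rho-2(1+\beta),\qquad h=a(\rho-2/\beta^2).\tag{3}$$

*Step 1: at the limit, $g+h\ge0$.* By (3), the iterates $w^k$ satisfy
$$\gamma_{k+1}=\big(1-2\eta\,(g+h)(w^k)\big)\,\gamma_k.\tag{4}$$
So $\gamma_k$ is a polynomial in $w^0$, with linear part $\big(1-2\eta\,(g+h)(0)\big)^k\langle w^0,u\rangle$. This is nonzero because $(g+h)(0)<0$. A nonzero polynomial vanishes only on a null set, so almost surely $\gamma_k\ne0$ for all $k$.

If $g+h$ were negative at the limit $w^*$, the multipliers in (4) would tend to a number greater than one. Then $|\gamma_k|\to\infty$, contradicting convergence.

*Step 2: a stationary point with $g+h\ge0$ equals $\pm\sqrt S\,u$.* If $g\le0$, then $\beta^2\rho\le1+\beta<2$, so $h<0$ and $g+h<0$. Hence $g>0$, and in particular $w\ne0$.

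Stationarity reads $gw=-h\gamma u$, so $w$ is a nonzero multiple of $u$. Thus $\rho=\gamma^2$ and $g+h=0$. The last equation is
$$(a+\beta^2)\,\gamma^2=\frac{a+\beta^2}{\beta^2}+\beta,$$
which says that $\gamma^2=S$.

*Step 3: the two errors.* At these weights,
$$\psi=\alpha\big(S_1\zeta+S_2(1-\zeta)\big)+\beta S_1\langle u_1,\epsilon^{(1)}\rangle+\beta S_2\langle u_2,\epsilon^{(2)}\rangle.$$
The three summands are independent, so $\operatorname{Var}\psi=C_1$. Since $\zeta_1+\zeta_2=1$,
$$\mathbb E\psi-\frac{\alpha}{\beta^2}=\alpha\sum_p\mathbb E[\zeta_p]\Big(S_p-\frac1{\beta^2}\Big)=C_0.$$
The stated bounds follow from $\mathbb E\zeta_p\ge0$ and $0<a_p\le\alpha^2$. ∎

Any stationary point with $\gamma\neq0$ has $g+h=0$ by (3), so Steps 2 and 3 apply to it without reference to training.

## B. Details on Convergence and Other Noise Levels

This appendix proves Proposition 4.1 in the notation of Appendix A. By (3), a stationary point outside the line $\mathbb Ru$ satisfies
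$$g=0\quad\text{and}\quad h\gamma=0.\tag{5}$$

**Proof of Part 1.** We use the standard descent argument. Since
$$\beta^2\rho^2-2(1+\beta+a/\beta^2)\rho\ \le\ \ell\ \le\ (a+\beta^2)\rho^2,$$
the sublevel set $\{\ell\le(a+\beta^2)B^4\}$ contains $w^0$ and lies in a ball about the origin whose radius $M$ does not depend on $d$. Let $K$ bound $\|\nabla\ell\|$, $\|\nabla^2\ell\|_{\rm op}$ and $4|g|$ on the ball of radius $M+1$. It can be chosen independently of $d$ and common to both patches. Set $\eta_0=1/K$.

A step from the sublevel set has length at most one, so Taylor's theorem and induction give
$$\ell(w^{k+1})\le\ell(w^k)-\tfrac\eta2\|\nabla\ell(w^k)\|^2.$$
Hence $\sum_k\|\nabla\ell(w^k)\|^2<\infty$. The steps tend to zero, and every accumulation point is stationary.

The iterates stay in $\operatorname{span}(u,w^0)$, which contains finitely many stationary points. Indeed, three lie on $\mathbb Ru$, and off this line (5) leaves at most two values of $(\gamma^2,\rho)$. A bounded sequence with vanishing steps and finitely many accumulation points converges. ∎

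**Proof of Part 2.** Let $\beta=1$, so that $g=a\gamma^2+2(\rho-2)$ and $h=a(\rho-2)$. Steps 1 and 3 are unchanged. In Step 2, the inequalities $g\le0$ and $g+h\ge0$ now force $g=h=0$, that is, $(\gamma,\rho)=(0,2)$. It remains to exclude such a limit.

Suppose it occurs, and put $z^k=w^k-\gamma_ku$ and $g_k=g(w^k)$. Then $z^{k+1}=(1-2\eta g_k)z^k$ and $\|z^k\|\to\sqrt2$. Since $\|\nabla\ell(w^k)\|\ge2|g_k|\|z^k\|$, the proof of Part 1 gives $\sum_k g_k^2<\infty$.

With $\kappa=1+a/2$, we have $g+h\le\kappa g$ everywhere. By (4), for large $k$ the increment of $\log(|\gamma_k|/\|z^k\|^\kappa)$ is at least
$$\log(1-2\eta\kappa g_k)-\kappa\log(1-2\eta g_k)=O(g_k^2).$$
The logarithm is therefore bounded below, which contradicts $\gamma_k\to0$. ∎

**Proof of Part 3.** Let $\beta>1$, and put $R=(1+\beta)/\beta^2$ and $\delta=(R-2/\beta^2)/2>0$. Then
$$\widetilde\ell:=\ell+\beta^2R^2=\beta^2(\rho-R)^2+a\gamma^2(\rho-2/\beta^2).$$
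Consider the open set
$$U=\Big\{|\rho-R|<\delta,\ \ \widetilde\ell<\min\big(\beta^2\delta^2/4,\ 2a\delta/\beta^2\big)\Big\}.$$
On $U$ we have $\rho-2/\beta^2>\delta$, and consequently $|\rho-R|<\delta/2$ and $\gamma^2<2/\beta^2$.

Apply Part 1 with $B^2=c+1$, and take $\eta$ small enough that each step changes $\rho$ by at most $\delta/2$. Since $\widetilde\ell$ does not increase, a trajectory that enters $U$ stays there. Its limit has $\gamma^2\le2/\beta^2<\rho$, so it lies off $\mathbb Ru$ and has $h>0$. By (5), it has $\gamma=0$.

The pair $(\gamma^2,\rho)$ evolves by a polynomial map that does not depend on $d$. Started from $(0,c)$, it has $\gamma_k=0$ and $\rho_{k+1}=(1-2\eta g_k)^2\rho_k>0$. By Part 1, $\rho_k$ tends to $0$ or to $R$. The first is impossible because $g(0)<0$.

This trajectory therefore enters $U$ in finitely many steps. By continuity, so does every trajectory whose initial pair is close enough to $(0,c)$. When $\sigma_0^2=c/d$, the initial pair tends to $(0,c)$ in probability. Thus, with probability tending to one, both patches end with $\gamma=0$, and then $\psi\equiv0$. ∎
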